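# Minimax rates in the promotion time cure model with a nonparametric covariate effect

Claude

*Autonomous unpublished manuscript*

In the promotion time cure model the population survival function is $\exp\{-e^{\eta(x)}F(t)\}$. Chen and Du estimated the covariate effect $\eta$ at the optimal spline rate, but did not determine the optimal rate for the baseline distribution $F$. We find the minimax exponent for $F$ in the supremum norm for every dimension $d$, every smoothness $s>0$ of $\eta$, and every smoothness $\gamma\ge0$ of the censoring law as a function of the covariates. We assume that $\eta$ is bounded, $F$ is continuous, the covariate density is bounded above and below, censoring is conditionally independent, and the probability of complete follow-up is bounded below. Put $a=\min(s,1)+\min(s,\gamma,1)$ and $b=s+\min(s,\gamma)$. The minimax risk has order $n^{-1/2}$ when $b\ge d/2$. When $b<d/2$, it has order $n^{-2b/(2b+d)}$ if $s\le1$, and equals $n^{-(a+b)/(2a+d)}\exp\{-\Theta(\sqrt{\log n})\}$ if $s>1$. The upper bounds are attained by an explicit procedure, tuned to the smoothness class, which also estimates $\eta$ at the optimal $L_2$ rate.

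**Keywords:** Baseline distribution, Convergence rates, Covariate-dependent censoring, Minimax lower bounds, Promotion time cure model.

## 1. Introduction

Many follow-up studies include subjects who will never experience the event of interest. Mixture cure models describe such data by modeling separately the chance of cure and the lifetime of the uncured. Promotion time models [1, 2] instead specify

$$S_{\rm pop}(t|x)=\exp\{-\theta(x)F(t)\},\qquad \theta=e^{\eta},\tag{1}$$

where $F$ is a distribution function. The cure probability is $e^{-\theta(x)}$, and $F$ governs the timing of failures.

For parametric $\eta$, likelihood theory is given in [3] and [4]. Chen and Du [5] let $\eta$ range over a reproducing kernel Hilbert space and fitted it by penalized profile likelihood. Their Theorem 2.1 gives the optimal spline rate for $\eta$, together with a uniform bound for the estimate of $F$ that is slower than $n^{-1/2}$. They remark without proof that a root-$n$ rate can be reached. A neural network version of the model appears in [6]. For the closely related nonparametric Cox model, [7] proves minimax rates for the relative risk in a reproducing kernel space, and [8] develops pointwise inference for it.

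These nonparametric results concentrate on $\eta$. They do not determine the minimax rate for $F$, or its dependence on the censoring mechanism. Moreover, a Sobolev space of order $s$ in $d$ variables has a reproducing kernel only if $s>d/2$. For two derivatives, this restricts the framework of [5] to three covariates.

We treat all $s>0$ and all $d$, under the conditions in §2.1. For $s>d/2$ we obtain the root-$n$ rate anticipated in [5], with a different estimator and no smoothness of the censoring law. Our main contribution concerns the remaining range. There we prove upper and lower bounds that match up to constants, except in one regime, where they match up to the constant in a factor $\exp(-c\sqrt{\log n})$.

The closest results concern a different problem, the estimation of a constant error variance in random design regression. Close pairs of observations were used for it in [9] and [10]. For $s>1$ and $d>4s$, Dobriban et al. [11] and Aronow and Lopatto [12] corrected close pairs by local polynomials and obtained the rate $n^{-2(s+1)/(d+4)}$. In [12] this rate is shown to be optimal up to a factor $\exp(C\sqrt{\log n})$.

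We borrow that two-scale idea. Our lower bound also follows the plan of [12]: it uses density-weighted moment matching to order $\sqrt{\log n}$, truncated cardinal polynomials, a squared partition of unity, and reweighting by total mass. Our bias correction uses double cross-fitting [13] and is related to higher order influence functions [9]. Our fixed point step resembles spectral ranking [14]. We claim no priority for these devices, or for the form of the rates outside the survival model. The ingredients specific to (1) are a linear eigenvalue equation for $F$ whose estimate has a product bias under censoring, and two submodels whose likelihoods solve an exact second order differential equation.

Section 2 gives the model in §2.1, a smoother in §2.2, the estimators in §2.3 and the theorem in §2.4. Section 3 discusses limitations. The proofs are in Appendices A and B.

## 2. Methods

### 2.1. Model

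The covariate $X$ has density $p$ on $\mathcal X=[0,1]^d$. Given $X$, the failure time $T^*\in(0,\infty]$ follows (1) and is independent of the censoring time $T^c\in[0,\infty]$. Write $G(t|x)=P(T^c\ge t\mid X=x)$. We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(T^*,T^c)$ and $\delta=I(T^*\le T^c,\ T^*<\infty)$. As in [3, 5], $T=\infty$ records an observed cure.

For $\sigma>0$, let $\|f\|_{(\sigma)}$ be the larger of $\|f\|_\infty$ and the norm of $f$ in the Sobolev–Slobodeckij space $W_2^\sigma$. Let $\|f\|_{(0)}=\|f\|_\infty$. All statements and proofs also hold if $W_2^\sigma$ is replaced throughout by the Hölder space of order $\sigma$, read as $C^{\sigma-1,1}$ for integer $\sigma$.

Fix $s>0$, $\gamma\ge0$ and $L\ge2$. The class $\mathcal P$ consists of the laws satisfying the following conditions.

* **C1.** $1/L\le p\le L$.
* **C2.** $\|\eta\|_{(s)}\le L$, and $F$ is a continuous distribution function with $F(0)=0$.
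* **C3.** $G(\infty|x)\ge1/L$ for all $x$, and $\|G(t|\cdot)\|_{(\gamma)}\le L$ for all $t$.

When $\gamma=0$, no smoothness is imposed on the censoring law. Define

$$\beta=\min(s,\gamma),\qquad a=\min(s,1)+\min(\beta,1),\qquad b=s+\beta .$$

Note that $a=b$ if $s\le1$, and $a<b$ otherwise.

Let $Y_i(t)=I(T_i\ge t)$ and $N_i(t)=\delta_iI(T_i\le t)$. The conditional probability of being at risk is $y_t(x)=G(t|x)e^{-\theta(x)F(t)}$. It lies in $[y_*,1]$, where $y_*=\exp(-e^L)/L$. Put $q_t=p\,y_t$ and $\pi_{t,u}=y_t/y_u$.

### 2.2. Multiscale piecewise polynomial smoothing

Let $\mathcal V_j$ be the space of functions that are polynomials of total degree less than $s$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ denote both the orthogonal projection onto $\mathcal V_j$ in $L_2(dx)$ and its kernel. Put $\varsigma=1-y_*/L^2$, and fix an integer $R$ with $\varsigma^R\le2^{-s-d-2}$.

Take a subsample $I$ of size $m=\lfloor n/5\rfloor$, a time $u$, responses $Z_i$, and a finest scale $h=2^{-J}$. Start from $\hat f=0$. For $j=0,\dots,J$ in turn, perform $R$ updates

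$$\hat f\ \leftarrow\ \hat f+\frac1{Ln_j}\sum_{i\in\text{batch}}\Pi_j(\cdot,X_i)\{Z_i-Y_i(u)\hat f(X_i)\}.\tag{2}$$

Each update uses a new batch of $n_j=\lfloor m/\{2R(J-j+1)^2\}\rfloor$ members of $I$. The output has the form

$$\hat f(x)=\sum_{i\in I}W_i(u,x)Z_i,$$

where the weights depend only on $\{X_l,Y_l(u):l\in I\}$. The purpose of (2) is to keep the bias small even when most cubes of side $h$ contain no observation.

### 2.3. Estimation from close pairs

Split the sample into five parts $I_1,\dots,I_5$ of size $m$. Define two scales, each rounded down to a power of two, by

$$\begin{aligned}&h=\epsilon=n^{-1/d}&&\text{if } b\ge d/2,\\ &h=\big(e^{-c_0\sqrt{\log n}}/n\big)^{1/d},\quad \epsilon=(nh^{b-a})^{-2/(2a+d)}&&\text{if } b<d/2.\end{aligned}\tag{3}$$

Here $c_0>0$ is a sufficiently small constant depending on $(d,s,\gamma,L)$.

Let $k_\epsilon(x,x')$ equal $\epsilon^{-d}$ if $x$ and $x'$ share a dyadic cube of side $\epsilon$, and zero otherwise. For a function $\phi_{ij}$ of two observations, write

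$$\mathbb U_I[\phi_{ij}]=\frac1{m(m-1)}\sum_{i\ne j\in I}k_\epsilon(X_i,X_j)\phi_{ij}.$$

Consider the population quantities

$$\kappa(t,u)=E\{k_\epsilon(X_1,X_2)\theta(X_1)Y_1(t)Y_2(u)\},\qquad A(t)=\int\kappa(t,u)\,dF(u).$$

Both lie between $\kappa_-=e^{-L}y_*^2/L$ and $\kappa_+=Le^L$. Since $E\{dN(t)|X\}=\theta y_t\,dF(t)$, we have

$$\Gamma(t,u):=E\,\mathbb U_I\Big[\frac{N_i(t)Y_j(u)}{A(T_i)}\Big]=\int_0^t\frac{\kappa(t',u)}{A(t')}\,dF(t'),\qquad F(t)=\int\Gamma(t,u)\,dF(u).\tag{4}$$

Thus $F$ is an eigenfunction of a positive operator, and this operator can be estimated once $A$ is.

*Step 1: estimation of $A$.* Use the weights of §2.2 to form

$$\hat\Lambda(du,x)=\sum_{l\in I_1}W_l(u,x)\,dN_l(u),\qquad \hat\pi_{t,u}(x)=\sum_{l\in I_2}W_l(u,x)Y_l(t).$$

Let $\hat A(t)$ be the truncation to $[\kappa_-,\kappa_+]$ of

$$\begin{aligned}\tilde A(t)=\mathbb U_{I_3}\Big[Y_i(t)\delta_j&+\int\{Y_i(t)-Y_i(u)\hat\pi_{t,u}(X_i)\}Y_j(u)\{\hat\Lambda(du,X_i)-\hat\Lambda(du,X_j)\}\\&+\int\{\hat\pi_{t,u}(X_i)-\hat\pi_{t,u}(X_j)\}Y_j(u)\,dN_i(u)\Big].\end{aligned}\tag{5}$$

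The two integrals are bias corrections. They vanish on close pairs when $s\le1$.

*Step 2: estimation of $F$.* Put $\hat\Gamma(t,u)=\mathbb U_{I_4}[N_i(t)Y_j(u)/\hat A(T_i)]$. For a distribution function $H$ on $[0,\infty)$, define

$$\hat{\mathcal N}H(t)=\int\hat\Gamma(t,u)\,dH(u)\Big/\int\hat\Gamma(\infty,u)\,dH(u),$$

with $\hat{\mathcal N}H=H$ if the denominator is zero. Let $\hat F$ be the result of applying $\hat{\mathcal N}$ a total of $\lceil\log^2n\rceil$ times to any fixed starting distribution.

*Step 3: estimation of $\eta$.* Choose $j^*$ with $2^{-j^*}\asymp n^{-1/(2s+d)}$. Let $\tilde\theta\in\mathcal V_{j^*}$ solve

$$\sum_{i\in I_5}\{\delta_i-\tilde\theta(X_i)\hat F(T_i)\}v(X_i)=0\qquad\text{for all }v\in\mathcal V_{j^*},\tag{6}$$

and set $\tilde\theta=1$ if this linear system is singular. Let $\hat\eta$ be the logarithm of $\tilde\theta$ after truncation to $[e^{-L},e^L]$.

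### 2.4. Asymptotic properties

Let

$$\mathcal R_n=\inf_{\tilde F}\ \sup_{\mathcal P}\ E\sup_t|\tilde F(t)-F(t)|,$$

where the infimum is over all estimators.

**Theorem 2.1.** *Under Conditions C1–C3, there are positive constants $c$ and $C$, depending only on $(d,s,\gamma,L)$, such that the following hold for all large $n$.*

*(i) If $b\ge d/2$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$.*

*(ii) If $b<d/2$ and $s\le1$, then $cn^{-2b/(2b+d)}\le\mathcal R_n\le Cn^{-2b/(2b+d)}$.*

*(iii) If $b<d/2$ and $s>1$, then*

$$n^{-\frac{a+b}{2a+d}}\,e^{-C\sqrt{\log n}}\ \le\ \mathcal R_n\ \le\ n^{-\frac{a+b}{2a+d}}\,e^{-c\sqrt{\log n}}.$$

*(iv) In every case $\sup_{\mathcal P}E\|\hat\eta-\eta\|_2\le Cn^{-s/(2s+d)}$, and every estimator of $\eta$ has maximum risk at least $cn^{-s/(2s+d)}$.*

*The estimator $\hat F$ attains the upper bounds in (i)–(iii). When $\gamma\ge s$, the lower bounds hold even without censoring.*

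The rate in (iv) is the usual nonparametric one. The exponent for $F$ is always strictly larger, because $s/(2s+d)<1/2$ and

$$(a+b)(2s+d)-s(2a+d)=2sb+d(a+\beta)>0.\tag{7}$$

**Example 2.1 (Two derivatives).** Let $s=2$, the smoothness associated with cubic splines. The exponent for $\eta$ is $2/(d+4)$. The results for $F$ are as follows.

| Censoring smoothness | Root-$n$ rate exactly when | Exponent for larger $d$ |
|---|---|---|
| $\gamma=0$ | $d\le4$ | $3/(d+2)$ |
| $\gamma=1$ | $d\le6$ | $5/(d+4)$ |
| $\gamma\ge2$ | $d\le8$ | $6/(d+4)$ |

Rough censoring can therefore cost a power of $n$ for $F$, although it never changes the rate for $\eta$. □

## 3. Discussion

Theorem 2.1 gives the minimax exponents of both components of (1) for all $(d,s,\gamma)$. It also applies to the nonparametric Cox model observed on an interval $[0,t_0]$. There $F$ is the baseline cumulative hazard divided by its value at $t_0$, and survival to $t_0$ plays the role of an observed cure.

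The result has several limits. The constants multiplying $\sqrt{\log n}$ in (iii) are not shown to agree. The estimator uses $s$, $\gamma$ and $L$, and we make no claim about adaptation, efficiency, limit laws or finite sample performance. The lower bounds use irregular covariate densities, so faster rates may be possible when $p$ is smooth.

The theorem concerns isotropic smoothness classes. It does not give the rates for tensor product spaces in several continuous covariates, and it does not analyze the penalized likelihood estimator of [5]. Conditions A1–A6 of [5] appear in a web appendix that we have not seen, so we do not compare them with C1–C3 one by one.

## Appendix A. Proof of the upper bounds

Throughout, $n$ is large and constants depend only on $(d,s,\gamma,L)$. Write

$$\lambda=nh^d,\qquad\rho=\epsilon/h,\qquad\nu_n=(n\epsilon^{d/2})^{-1}.$$

When $b<d/2$, (3) gives $\rho^{a+d/2}\asymp(nh^{b+d/2})^{-1}=n^{b/d-1/2+o(1)}$. Hence in both cases $\lambda\le1$, $\rho\le1$ and $\nu_n\ge n^{-1/2}$.

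### A.1. Preliminaries

We use two standard facts. For Hölder norms they follow from the chain rule and Taylor's theorem.

* **(S1)** The spaces defined by $\|\cdot\|_{(\sigma)}$ decrease in $\sigma$ and satisfy $\|fg\|_{(\sigma)}\le C\|f\|_{(\sigma)}\|g\|_{(\sigma)}$. Composition with a smooth function maps bounded sets to bounded sets [16, Chapters 4–5].
* **(S2)** If $0\le\sigma\le s$ and $\|f\|_{(\sigma)}\le1$, then $\|f-\Pi_jf\|_2\le C2^{-j\sigma}$. If $\sigma\ge1$, the piecewise gradient of $f-\Pi_jf$ has $L_2$ norm at most $C2^{-j(\sigma-1)}$. If $\sigma\le1$, the first bound also holds with cube averages in place of $\Pi_jf$ [17].

By (S1), $\|\theta\|_{(s)}\le C$ and $\|\pi_{t,u}\|_{(\beta)}\le C$ for all $t,u$.

Write $Df(x,x')=f(x)-f(x')$ and $|f|_\epsilon^2=\iint k_\epsilon(Df)^2\,dx\,dx'$. Define the symmetric bilinear form

$$\mathcal E_u(f,g)=\iint k_\epsilon\,Df\;g(x)\,q_u(x)q_u(x')\,dx\,dx'=\frac12\iint k_\epsilon\,Df\,Dg\;q_u(x)q_u(x')\,dx\,dx'.$$

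The seminorm $|f|_\epsilon$ is $\sqrt2$ times the $L_2$ distance from $f$ to its averages over cubes of side $\epsilon$. By Poincaré's inequality, it is at most $C\epsilon$ times the $L_2$ norm of the piecewise gradient. Norm equivalence for polynomials and the Cauchy–Schwarz inequality then give

$$|f|_\epsilon\le\sqrt2\|f\|_2,\qquad|v|_\epsilon\le C\rho\|v\|_2\quad(v\in\mathcal V_J),\qquad|\mathcal E_u(f,g)|\le C|f|_\epsilon|g|_\epsilon.\tag{A.1}$$

### A.2. The smoother

**Lemma A.1.** *Suppose that $(X_i,Y_i(u),Z_i)$ are independent and identically distributed, $|Z_i|\le C$, and $E(Z_i|X_i=x)=y_u(x)f(x)$, where $\|f\|_{(\sigma)}\le C$ and $0\le\sigma\le s$. Let $\hat f$ be the output of (2), and let $\bar f=E\hat f$. Then, for every $\phi\in L_2$,*

$$|f-\bar f|_\epsilon\le C\rho^{\min(\sigma,1)}h^\sigma,\qquad\sup_xE\hat f(x)^2\le V_n,\qquad\operatorname{Var}\langle\hat f,\phi\rangle\le V_n\|\phi\|_2^2/n,$$

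*where $V_n=\exp[C\{1+\log(1/\lambda)\}^2]$ and $C$ does not depend on $c_0$.*

*Proof.* Let $f_j$ be the projection of $f$ onto $\mathcal V_j$ in $L_2(q_u)$. Then $\|f_j\|_\infty\le C$ and $\|f-f_j\|_2\le C2^{-j\sigma}$. The operator $S_jv=v-\Pi_j(q_uv)/L$ acts on $\mathcal V_j$ cube by cube. It is self-adjoint, with spectrum in $[0,\varsigma]$. An update at level $j$ reads

$$\hat f-f_j\ \leftarrow\ S_j(\hat f-f_j)+\xi,$$

where $\xi\in\mathcal V_j$ has mean zero given the earlier batches.

*Bias.* Let $d_j=\|E\hat f-f_j\|_2$ at the end of level $j$. Then $d_0\le C$ and $d_j\le\varsigma^R(d_{j-1}+C2^{-j\sigma})$. The choice of $R$ gives $\|f-\bar f\|_2\le Ch^\sigma$.

Let $f^\circ$ be $\Pi_Jf$ if $\sigma\ge1$, and the function of cube averages at scale $h$ if $\sigma<1$. By (A.1), $|f^\circ-\bar f|_\epsilon\le C\rho h^\sigma$. By (S2), $|f-f^\circ|_\epsilon\le C\epsilon h^{\sigma-1}$ in the first case, and $|f-f^\circ|_\epsilon=|f|_\epsilon\le C\epsilon^\sigma$ in the second. This proves the first claim.

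*Second moment.* During level $j$, let

$$e=\max_Q\ 2^{jd}\,E\int_Q(\hat f-f_j)^2,$$

where $Q$ ranges over the cubes of that level. Norm equivalence gives $\sup_xE\hat f(x)^2\le C(1+e)$. For $\phi\in\mathcal V_j$, the variable $\langle\xi,\phi\rangle$ is a centered batch average of $\phi(X_i)\{Z_i-Y_i(u)\hat f(X_i)\}/L$. Hence

$$E\langle\xi,\phi\rangle^2\le C(1+e)\|\phi\|_2^2/n_j.\tag{A.2}$$

Sum (A.2) over an orthonormal basis of the polynomials on $Q$. This shows that an update replaces $e$ by at most $\varsigma^2e+w_j(1+e)$, where

$$w_j=C2^{jd}/n_j\le C2^{-(J-j)/2}/\lambda .$$

Passing to the next level replaces $e$ by at most $2^{d+1}e+C$.

As long as $w_j\le\varsigma-\varsigma^2$, a full level therefore replaces $e$ by at most $e/2+C$, so $e$ stays bounded. Put $\ell=1+\log(1/\lambda)$. The condition on $w_j$ can fail only in the last $C\ell$ levels, and each of these multiplies $1+e$ by at most $\exp(C\ell)$. Thus $1+e\le\exp(C\ell^2)$ throughout.

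*Linear functionals.* The difference $\hat f-\bar f$ is the sum of the martingale differences $\xi$, each multiplied by all subsequent operators $S_{j'}$. For a term from level $j$, this deterministic product has norm at most $2^{-(J-j)}$. By (A.2),

$$\operatorname{Var}\langle\hat f,\phi\rangle\le C\exp(C\ell^2)\|\phi\|_2^2\sum_{j\le J}4^{-(J-j)}/n_j\le V_n\|\phi\|_2^2/n.\qquad\square$$

### A.3. The estimate of $A$

**Lemma A.2.** *Let $r_n=\rho^ah^b+(1+\rho V_n)\nu_n$. Then $\sup_tE\{\hat A(t)-A(t)\}^2\le Cr_n^2$.*

*Proof.* Truncation cannot increase the error, so we consider $\tilde A(t)$. Hoeffding's variance formula, the Cauchy–Schwarz inequality and $k_\epsilon^2=\epsilon^{-d}k_\epsilon$ give

$$\operatorname{Var}\mathbb U_I[\phi_{ij}]\le C\Big(\frac1n+\frac1{n^2\epsilon^d}\Big)E(k_\epsilon\phi_{12}^2)\le C\nu_n^2E(k_\epsilon\phi_{12}^2).\tag{A.3}$$

The first term of (5) thus has variance at most $C\nu_n^2$. Since $E(\delta|X)=\theta\int y_u\,dF(u)$, its mean is

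$$A(t)-\int\mathcal E_u(\theta,\pi_{t,u})\,dF(u).\tag{A.4}$$

*Reduction to a fixed time.* Each correction in (5) has the form $\mathcal S=\sum_{l\in I}\int H_l(u)\,dN_l(u)$, with $I=I_1$ for the first and $I=I_3$ for the second. In both cases $H_l(u)$ depends on the subjects in $I$ only through their covariates and their indicators $Y(u)$. It is bounded for fixed $n$. It is also predictable, once all covariates and all data outside $I$ are included in the filtration at time zero.

The processes $N_l-\int Y_l\theta(X_l)\,dF$, $l\in I$, are orthogonal martingales for this filtration. For the analysis only, introduce independent random signs $\zeta_l$ and put

$$Z_l(u)=Y_l(u)\{\theta(X_l)+\theta(X_l)^{1/2}\zeta_l\},\qquad\mathcal S(u)=\sum_{l\in I}H_l(u)Z_l(u).$$

Then

$$\operatorname{Var}\mathcal S(u)=\operatorname{Var}\sum_lH_lY_l\theta(X_l)+E\sum_lH_l^2Y_l\theta(X_l).$$

Apply Jensen's inequality to the compensator of $\mathcal S$, and the isometry to its martingale part. This gives

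$$E\mathcal S=\int E\mathcal S(u)\,dF(u),\qquad\operatorname{Var}\mathcal S\le2\int\operatorname{Var}\mathcal S(u)\,dF(u).\tag{A.5}$$

*Bounds at a fixed time.* Write $\pi=\pi_{t,u}$, $\hat g=\hat\pi_{t,u}$ and $\hat f=\sum_{l\in I_1}W_l(u,\cdot)Z_l(u)$. The functions $\hat f$ and $\hat g$ are independent. Lemma A.1 applies to them with targets $\theta$ and $\pi$, and with $\sigma=s$ and $\sigma=\beta$ respectively. The two versions of $\mathcal S(u)$ are

$$\mathcal S_1=\mathbb U_{I_3}\big[\{Y_i(t)-Y_i(u)\hat g(X_i)\}Y_j(u)D\hat f(X_i,X_j)\big],\qquad\mathcal S_2=\mathbb U_{I_3}\big[Z_i(u)Y_j(u)D\hat g(X_i,X_j)\big].$$

Given $(\hat f,\hat g)$, their means are $\mathcal E_u(\hat f,\pi-\hat g)$ and $\mathcal E_u(\hat g,\theta)$. Combining this with (A.4) and (A.5), we obtain

$$A(t)-E\tilde A(t)=\int\mathcal E_u(\theta-\bar f,\ \pi-\bar g)\,dF(u).$$

By (A.1) and Lemma A.1, the absolute value of this bias is at most $C\rho^ah^b$.

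By (A.3), the expected conditional variance of $\mathcal S_1$ is at most

$$C\nu_n^2\,\sup_xE\{1+\hat g(x)^2\}\;E|\hat f|_\epsilon^2\le C\nu_n^2\rho^2V_n^2 .$$

Its centered conditional mean is $\mathcal E_u(\hat f-\bar f,\pi-\hat g)-\mathcal E_u(\hat g-\bar g,\bar f)$. For fixed $g$, the functional $\mathcal E_u(\cdot,g)$ on $\mathcal V_J$ has norm at most $C\rho\|g\|_2$. Conditioning on $\hat g$ in the first term and using Lemma A.1, we bound the variance of the conditional mean by $C\rho^2V_n^2/n$.

The same two steps give $\operatorname{Var}\mathcal S_2\le C\nu_n^2\rho^2V_n$. The lemma now follows from (A.5). □

### A.4. The fixed point

**Lemma A.3.** $E\|\hat F-F\|_\infty\le Cr_n$.

*Proof.* Let $e_n=\sup_{t,u}|\hat\Gamma(t,u)-\Gamma(t,u)|$. We use the following maximal inequality [18, Section 5]. For a pointwise measurable VC-type class of symmetric kernels with envelope $\Phi$, the second order $U$-statistics $U_m\phi$ of $m$ independent observations $O_i$ with a common law satisfy

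$$E\sup_\phi|U_m\phi-E\phi|\le C\{m^{-1/2}\|E(\Phi|O_1)\|_2+m^{-1}\|\Phi\|_2\}.$$

Here $C$ depends only on the VC characteristics.

Given $\hat A$, the kernels defining $\hat\Gamma$ are a fixed function times the quadrant indicators $I(T_1\le t,\,T_2\ge u)$. After symmetrization they form such a class, with universal characteristics and envelope $Ck_\epsilon$. The right side is therefore at most $C\nu_n$. The conditional mean of $\hat\Gamma$ differs from $\Gamma$ by at most $C\int|\hat A-A|\,dF$. Lemma A.2 gives $Ee_n\le Cr_n$.

Next put $\mathcal KH=\int\Gamma(\cdot,u)\,dH(u)$, $\mathcal NH=\mathcal KH/\mathcal KH(\infty)$ and $\alpha=\kappa_-/\kappa_+$. The density of $\mathcal KH$ with respect to $F$ is $\int\kappa(t,u)\,dH(u)/A(t)$. It lies in $[\alpha,1/\alpha]$, and it equals one when $H=F$. For two distribution functions,

$$\Big|\int\kappa(t,u)\,d(H-H')(u)\Big|=\big|E\{k_\epsilon\theta(X_1)Y_1(t)(H-H')(T_2)\}\big|\le\kappa_+\|H-H'\|_\infty .$$

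Hence $\mathcal N$ is Lipschitz in the supremum norm, and the density of $\mathcal KH$ has oscillation at most $2\|H-F\|_\infty/\alpha$.

On densities, $\mathcal K$ acts through the Markov kernel $\kappa(t,u)\,dF(u)/A(t)$, which dominates $\alpha\,dF(u)$. Each application preserves the range $[\alpha,1/\alpha]$ and multiplies the oscillation by at most $1-\alpha$. Therefore

$$\|\mathcal N^lH-F\|_\infty\le2\alpha^{-2}(1-\alpha)^{l-1}\|H-F\|_\infty .$$

Fix $l$ so that the factor on the right is at most $1/2$.

If $e_n\le\alpha/2$, then $\|\hat{\mathcal N}H-\mathcal NH\|_\infty\le Ce_n$ for every $H$. It follows that

$$\|\hat{\mathcal N}^lH-F\|_\infty\le\tfrac12\|H-F\|_\infty+Ce_n .$$

Iteration gives $\|\hat F-F\|_\infty\le Ce_n+1/n$. This bound is trivial if $e_n>\alpha/2$. □

### A.5. Completion of the upper bounds

If $b\ge d/2$, then $\rho=1$, $V_n\le C$ and $r_n\le Cn^{-1/2}$.

If $b<d/2$, then $\rho$ is at most a fixed negative power of $n$, while $V_n\le n^{Cc_0^2+o(1)}$. Hence $\rho V_n\le1$ when $c_0$ is small, and (3) gives

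$$r_n\asymp\rho^ah^b\asymp\nu_n\asymp n^{-(a+b)/(2a+d)}\lambda^{(b-a)/(2a+d)} .$$

This proves the upper bounds in (i)–(iii).

For (iv), condition on $\hat F$. Write $\Pi=\Pi_{j^*}$ and $D_n=\dim\mathcal V_{j^*}\asymp n^{d/(2s+d)}$. We have $\hat F(T_i)\ge I(T_i=\infty)$ and $P(T_i=\infty|X_i)\ge y_*$. Apply Bernstein's inequality to each entry of the block diagonal Gram matrix. Outside an event of probability $CD_ne^{-cn/D_n}$, this gives

$$m^{-1}\sum_{i\in I_5}\hat F(T_i)v(X_i)^2\ge c\|v\|_2^2\qquad(v\in\mathcal V_{j^*}).$$

Taking $v=\tilde\theta-\Pi\theta$ in (6) then yields

$$\|\tilde\theta-\Pi\theta\|_2\le C\Big\|m^{-1}\sum_{i\in I_5}\xi_i\Pi(\cdot,X_i)\Big\|_2,\qquad\xi_i=\delta_i-\Pi\theta(X_i)\hat F(T_i).$$

The $\xi_i$ are bounded. Since $E(\delta|X)=\theta(X)E\{F(T)|X\}$, they satisfy $|E(\xi_i|X_i)|\le|\theta-\Pi\theta|(X_i)+C\|\hat F-F\|_\infty$. Separating mean and variance, and using the truncation on the exceptional event, we obtain

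$$E\|\hat\eta-\eta\|_2\le C\{2^{-j^*s}+(D_n/n)^{1/2}+r_n\}.$$

By (7), this is at most $Cn^{-s/(2s+d)}$. □

## Appendix B. Proof of the lower bounds

Until §B.5, assume $b<d/2$. We construct two priors with different values of $F$ whose mixture laws are close. Constants do not depend on $n$ or on the integers $k,K,M$ below.

The scale $h$ is now chosen afresh, with $1/h$ an integer, and again $\lambda=nh^d$. Put $M_1=0$.

* If $s\le1$, take $h\asymp n^{-2/(2b+d)}$, $K=1$ and $M=0$.
* If $s>1$, take $\lambda\asymp e^{-\sqrt{\log n}}$ and $K=\lceil2\sqrt{\log n}\rceil$. Let $M$ be the least integer with $2^{(2a+d)M}\ge n^{1-2b/d}$. For $k\ge2$, put $M_k=\max\{0,\ M-(k-2)\lfloor\sqrt{\log n}/(2d)\rfloor\}$.

In both cases $\lambda\to0$.

### B.1. Two submodels

Let $Q=(-1,1)^d$. For $z\in h\mathbb Z^d\cap\mathcal X$, call $z+hQ$ a *patch*, and write $x^z=(x-z)/h$. Color the patches by the parities of the coordinates of $z/h$. There are $2^d$ colors, and patches of one color are disjoint. Fix $\varphi\in C_c^\infty(Q)$ with $\sum_z\varphi(x^z)^2=1$ on $\mathcal X$.

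Let $\mathcal B_\sigma$ be the set of functions in $C_c^\infty(Q)$ whose norm $\|\cdot\|_{(\sigma)}$ on $\mathbb R^d$ is at most one. Fix a small $c_1>0$. A *state* is a triple $\omega=(w,u,v)$, where $u\in\mathcal B_s$, $v\in\mathcal B_\beta$, and $w$ is measurable with $|w-1|\le c_1$ on $Q$ and $w=1$ outside $Q$. Given one state for each patch, put

$$U_z(x)=c_1h^su_z(x^z),\qquad V_z(x)=c_1h^\beta v_z(x^z).$$

Any two points meet at most $2^{d+1}$ patches. Scaling therefore shows that, for sums over any set of patches,

$$\Big\|\sum U_z\Big\|_{(s)}+\Big\|\sum V_z\Big\|_{(\beta)}\le Cc_1.\tag{B.1}$$

In both families below, the conditional survival function is $\exp\{-\vartheta(x)\Lambda_\tau(t)\}$, with $\Lambda_\tau$ constant after time $1$. This is model (1) with $F=F_\tau:=\Lambda_\tau/\Lambda_\tau(1)$ and $\theta=\vartheta\Lambda_\tau(1)$. Densities of the outcome $o=(T,\delta)$ are taken with respect to Lebesgue measure for failures in $(0,1)$ and counting measure for the other possible outcomes.

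*Family I, used when $\gamma\ge s$.* There is no censoring. Put

$$\Lambda_\tau(t)=\frac t{1+\tau t}\quad(t\le1),\qquad\alpha_1=1+\sum_zU_z,\quad\alpha_2=1+\sum_zV_z,\quad\vartheta=\alpha_1\alpha_2 .$$

Since $\partial_\tau\Lambda_\tau=-\Lambda_\tau^2$, the outcome density $f^\circ_\tau$ solves $\partial_\tau f^\circ=\vartheta\,\partial_\vartheta^2f^\circ$. This is the backward equation of Feller's branching diffusion [15]. Set $f_\tau=f_\tau^\circ/\alpha_1$. The factor $1/\alpha_1$ will become part of the covariate density. Then

$$\partial_{\alpha_1}\partial_{\alpha_2}f_\tau=\alpha_2\,\partial_\vartheta^2f^\circ_\tau=\partial_\tau f_\tau .$$

*Family II, used when $\gamma<s$.* Put

$$\Lambda_\tau(t)=\min(t,\tfrac12)+e^\tau(t-\tfrac12)_+\quad(t\le1),\qquad\vartheta=\exp\Big(\sum_zU_z\Big),\qquad g=\frac13\prod_z(1+V_z).$$

Let $T^c=\infty$ with probability $ge^{\vartheta/2}$, and $T^c=1/2$ otherwise. The outcome density is

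$$f_\tau=\begin{cases}\vartheta e^{-\vartheta t}&\text{for failure at }t\le1/2,\\ e^{-\vartheta/2}-g&\text{for censoring at }1/2,\\ g\,\vartheta e^\tau\exp\{-\vartheta e^\tau(t-1/2)\}&\text{for failure at }t>1/2,\\ g\exp(-\vartheta e^\tau/2)&\text{for cure}.\end{cases}$$

Each line satisfies $\partial_\tau f=(\vartheta\partial_\vartheta)(g\partial_g)f$.

In either family, regard $f_\tau$ as a function of the two numbers $U_z(x)$ and $V_z(x)$ for a single patch $z$. We have shown that

$$\partial_\tau f_\tau=\varrho_z\,\partial_{U_z}\partial_{V_z}f_\tau,\tag{B.2}$$

where $\varrho_z=1$ in Family I and $\varrho_z=1+V_z$ in Family II. The coefficient depends on no other patch, which will allow independent priors on the patches.

For small $c_1$ and $\tau$, the function $f_\tau$ is bounded above and away from zero. It is analytic and bounded for complex $|U_z|,|V_z|\le4c_1$. Its integral over outcomes depends on neither $\tau$ nor any $V_z$.

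For a function $\tau(\cdot)$ on $\mathcal X$, define the unnormalized joint density

$$\mathfrak p(x,o)=\prod_zw_z(x^z)\cdot f_{\tau(x)}(o|x).\tag{B.3}$$

If $\tau(\cdot)$ is a small constant and $c_1$ is small, the normalized law belongs to $\mathcal P$. Indeed, its covariate density is uniformly close to one. By (B.1), the product bound in (S1) and power series expansion, $\|\eta\|_{(s)}$ is small. In Family II, group the factors of $g$ by color to see that $ge^{\vartheta/2}$ is close to $e^{1/2}/3\in(1/2,1)$ in $\|\cdot\|_{(\gamma)}$.

Finally, $F_\tau(1/2)$ equals $(1+\tau)/(2+\tau)$ in Family I and $1/(1+e^\tau)$ in Family II. Hence

$$\|F_\tau-F_0\|_\infty\ge c\tau\qquad(0\le\tau\le1).\tag{B.4}$$

### B.2. Isolating one observation

**Lemma B.1.** *For each $1\le k\le K$ there is a function $\chi:Q^k\to[0,1]$, symmetric in its last $k-1$ arguments, with the following properties. There are countably many numbers $\sigma_r$ and functions $\phi_r\in\mathcal B_s$, $\phi_r'\in\mathcal B_\beta$ and $e_{rl}:Q\to[-1,1]$ such that*

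$$\sum_r\sigma_r\phi_r(x_i)\phi'_r(x_j)\prod_{l=1}^ke_{rl}(x_l)=\chi(x_1,\dots,x_k)\,\varphi(x_1)^2\,I(i=j=1)$$

*for all $i,j\le k$. Moreover,*

$$\sum_r|\sigma_r|\le C^k(M_k+1)^{k-1}2^{aM_k},\qquad\int_{Q^k}(1-\chi)\le C^k(M_k+1)^{k-1}2^{-dM_k}.$$

*For $k=1$, $\chi\equiv1$.*

*Proof.* For $k=1$, use a single term with $\phi$ and $\phi'$ proportional to $\varphi$. Now let $k\ge2$, so that $s>1$.

Take a smooth, radial, nonincreasing function $\psi$ that equals one on $|\xi|\le1/2$ and zero on $|\xi|\ge1$. Put $\psi_0=1-\psi$ and $\psi_m(\xi)=\psi(2^{m-1}\xi)-\psi(2^m\xi)$ for $m\ge1$. These functions are nonnegative and sum to one away from the origin. With $\xi_j=x_j-x_1$, define

$$\chi=\sum_{m_2+\dots+m_k\le M_k}\ \prod_{j=2}^k\psi_{m_j}(\xi_j),\qquad\ell(x)=\prod_{j=2}^k\Big(1-\frac{\langle x-x_1,\xi_j\rangle}{|\xi_j|^2}\Big).$$

Let $\ell'=\ell$ if $\beta\ge1$, and $\ell'(x)=\psi\{2^{M_k+1}(x-x_1)\}$ if $\beta<1$. Where $\chi>0$, every $|\xi_j|$ is at least $2^{-M_k-1}$. There both $\ell$ and $\ell'$ equal one at $x_1$ and vanish at $x_2,\dots,x_k$. It thus suffices to expand $\chi\,\varphi(x)\ell(x)\,\varphi(x')\ell'(x')$ into products of functions of the separate variables $x,x',x_1,\dots,x_k$.

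The sum defining $\chi$ has at most $(M_k+1)^{k-1}$ terms. For each, multiply out the polynomial factors to obtain at most $C^k$ products. In each product, $\psi_{m_j}(\xi_j)$ is multiplied by $\iota$ components of $\xi_j/|\xi_j|^2$, where $\iota\le2$ if $\beta\ge1$ and $\iota\le1$ otherwise.

For $m_j\ge1$, this factor is $2^{\iota m_j}$ times a dilate of a fixed function in $C_c^\infty$. Its Fourier coefficients on $[-\pi,\pi]^d$ therefore have absolute sum at most $C2^{\iota m_j}$. The same holds for $m_j=0$ after multiplying by a smooth cutoff equal to one on $[-2,2]^d$. Each exponential in $\xi_j$ factors into a function of $x_j$ and a function of $x_1$. The remaining factors are monomials, and $\varphi$ times a monomial of degree less than $k$ has norm at most $C^k$ in $\|\cdot\|_{(s)}$ and $\|\cdot\|_{(\beta)}$.

If $\beta<1$, also expand $\ell'$ in a Fourier series. The function $\varphi$ times an exponential of frequency $\upsilon$ has norm at most $C(1+|\upsilon|)^\beta$ in $\|\cdot\|_{(\beta)}$. With these weights, the coefficients have absolute sum at most $C2^{\beta M_k}$.

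Separating real and imaginary parts costs another factor $C^k$. Since $a=2$ for $\beta\ge1$ and $a=1+\beta$ for $\beta<1$, the bound on $\sum|\sigma_r|$ follows.

For the integral, use $\int_Q\psi_m(x_j-x_1)\,dx_j\le C2^{-dm}$. Every index vector with sum above $M_k$ dominates, coordinate by coordinate, one with sum exactly $M_k$. There are at most $(M_k+1)^{k-1}$ of the latter, and summing the geometric series above each gives the bound. □

### B.3. A path of priors

On $D+1$ equally spaced nodes spanning a fixed interval, the coefficients of the Lagrange basis polynomials are bounded by $C^D$. Hence any coefficient of a polynomial of degree at most $D$ is its integral against a signed measure on these nodes with total variation at most $C^D$. We use this fact twice.

First, let $e_1,\dots,e_k$ be functions on $Q$ bounded by $4$, where $1\le k\le K$. There is a finitely supported signed measure $\mathsf m[e_1,\dots,e_k]$ on the admissible functions $w$, with total variation at most $C^Kk^k$, such that

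$$\int\prod_{i=1}^{k'}w(x_i)\,d\mathsf m=I(k'=k)\sum_{\varpi}\prod_{l=1}^ke_l(x_{\varpi(l)})\qquad(0\le k'\le K).\tag{B.5}$$

The sum is over permutations of $\{1,\dots,k\}$. To construct it, take

$$w=t\Big\{1+\frac{t'}{4k}\sum_l\zeta_le_l\Big\}\quad\text{on }Q,\qquad|t-1|\le c_1/3,\quad|t'|\le c_1/3 .$$

Extract the coefficient of $t^kt'^k$, multiply by $(4k)^k\prod_l\zeta_l$, and average over the signs $\zeta_l=\pm1$.

Second, let $D_0=\lceil2d/s\rceil$. There is a finitely supported signed measure on $[-1/2,1/2]^2$, with total variation at most $C^k$, that sends each polynomial $P(t,t')$ of degree at most $D_0k$ to $\partial_{t'}P(1,0)$. Its total mass is zero. Let $\mathsf d_k[u,\phi]$ be its image under $(t,t')\mapsto tu+t'\phi$. If $u,\phi\in\mathcal B_\sigma$, this image is supported in $\mathcal B_\sigma$.

For a state $\omega=(w,u,v)$, let $\varrho=1$ in Family I and $\varrho=1+c_1h^\beta v$ in Family II. Using the terms of Lemma B.1 for each $k$, define a signed kernel on states by

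$$\mathcal G(\omega,\cdot)=\frac1{c_1^2h^b}\sum_{k=1}^K\frac1{(k-1)!}\sum_r\sigma_r\ \mathsf m[\varrho we_{r1},we_{r2},\dots,we_{rk}]\otimes\mathsf d_k[u,\phi_r]\otimes\mathsf d_k[v,\phi_r'].$$

Since $M=O(\log n)$, the choice of $M_k$ gives $(M_k+1)^{k-1}2^{aM_k}\le(M+1)2^{aM}$. The total variation of $\mathcal G(\omega,\cdot)$, even with the terms counted separately, is therefore at most

$$B=h^{-b}C_1^K2^{aM}$$

for a constant $C_1\ge1$. For large $n$ we have $B\le n$.

Let $\omega_0=(1,0,0)$, and let $\mu$ be the probability measure proportional to $\sum_{l\ge0}(2B)^{-l}|\mathcal G|^l(\omega_0,\cdot)$. It has countable support and satisfies $\mu|\mathcal G|\le2B\mu$. For a constant $0<c_2\le1/5$, put

$$\Delta=c_2/B,\qquad\mu_\tau=\mu e^{-\tau\mathcal G}\quad(0\le\tau\le\Delta).$$

The exponential series gives $|\mu_\tau-\mu|\le(e^{2B\tau}-1)\mu\le\mu/2$. Also $\mathcal G1=0$. Thus every $\mu_\tau$ is a probability measure.

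We next show that moving along this path nearly cancels a change of baseline. Consider a patch $z$ containing $k$ observations, with local coordinates $x_1,\dots,x_k$. Fix the states of all other patches. Let the baseline parameter at observation $i$ be $\tau_i+\tau\varphi(x_i)^2$, with $\tau_i\in[0,\Delta]$ fixed. The part of the likelihood that involves the state $\omega$ of this patch is

$$\Phi_\tau(\omega)=\Psi(u,v)\prod_{i=1}^kw(x_i),\qquad\Psi(u,v)=\prod_{i=1}^kf_{\tau_i+\tau\varphi(x_i)^2}(o_i|X_i).$$

Let $\chi_i$ denote the function $\chi$ of Lemma B.1 with $x_i$ placed first.

**Lemma B.2.** *Uniformly in the states and the outcomes,*

$$|\partial_\tau\Phi_\tau-\mathcal G\Phi_\tau|\le\begin{cases}0,&k=0,\\ C^k\{n^{-1}+\sum_i(1-\chi_i)\},&1\le k\le K,\\ C^kBh^b,&k>K.\end{cases}$$

*The integral of $\partial_\tau\Phi_\tau-\mathcal G\Phi_\tau$ over the outcomes is zero.*

*Proof.* The outcome integral of $\Phi_\tau$ depends on neither $\tau$ nor $v$, and each measure $\mathsf d$ has mass zero. This proves the last assertion and the case $k=0$.

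Because both measures $\mathsf d$ have mass zero, we may replace $\Psi(u',v')$ in $\mathcal G\Phi_\tau$ by

$$\Psi(u',v')-\Psi(0,v')-\Psi(u',0)+\Psi(0,0).$$

This is bounded by $C^kh^{s+\beta}=C^kh^b$. Together with $|\partial_\tau\Phi_\tau|\le C^k$ and $Bh^b\ge1$, this settles the case $k>K$.

Now let $1\le k\le K$. By (B.5), only the $k$th term of $\mathcal G$ contributes. The function $\Psi(t_1u+t_2\phi_r,\ t_3v+t_4\phi_r')$ is analytic and bounded by $C^k$ for $|t_1|,|t_2|\le h^{-s}$ and $|t_3|,|t_4|\le h^{-\beta}$. In Family I we have $\beta=s$. In Family II the function is a polynomial of degree at most $k$ in $(t_3,t_4)$.

In either case, Cauchy's estimates show that the Taylor coefficients of degree above $D_0k$ in either pair of variables have absolute sum at most $C^kh^{sD_0}\le C^kn^{-2}$. Write $U_i$ and $V_i$ for the values of $U_z$ and $V_z$ at observation $i$. It follows that

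$$\int\Psi\,d\big(\mathsf d_k[u,\phi_r]\otimes\mathsf d_k[v,\phi_r']\big)=c_1^2h^b\sum_{i,j}\phi_r(x_i)\phi'_r(x_j)\,\partial_{U_i}\partial_{V_j}\Psi+O(C^kn^{-2}).$$

Now apply (B.5) and Lemma B.1. Each observation is placed first by $(k-1)!$ permutations, so

$$\mathcal G\Phi_\tau=\prod_lw(x_l)\sum_i\chi_i\,\varphi(x_i)^2\varrho(x_i)\,\partial_{U_i}\partial_{V_i}\Psi+O(C^kBn^{-2}).$$

By (B.2), $\partial_\tau\Phi_\tau$ equals the main term with every $\chi_i$ replaced by one. Since $B\le n$, the bound follows. □

### B.4. Comparison of the mixtures

Give the patches independent states, integrate $\prod_{i=1}^n\mathfrak p(X_i,o_i)$ over these states, and normalize. The result is a mixture of $n$-fold product laws. Its prior is the product prior reweighted by the $n$th power of the total mass of (B.3).

Let $\mathbb P_0$ be this mixture with state law $\mu_0$ and $\tau(\cdot)\equiv0$. Let $\mathbb P_1$ be the mixture with state law $\mu_\Delta$ and $\tau(\cdot)\equiv\Delta$. Both priors are supported in $\mathcal P$, with baselines $F_0$ and $F_\Delta$ respectively.

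We pass from $\mathbb P_0$ to $\mathbb P_1$ in $2^d$ stages, one for each color. During a stage, $\tau$ runs from $0$ to $\Delta$. The patches of the current color have state law $\mu_\tau$, and the function $\tau(\cdot)$ is increased by $\tau\varphi(x^z)^2$ on each of them. Since $\sum_z\varphi(x^z)^2=1$, the last stage ends at $\mathbb P_1$. The intermediate laws need not belong to $\mathcal P$.

Fix a stage and condition on the states of the other colors. The current patches are disjoint. The unnormalized mixture density is therefore a factor free of $\tau$ times $\prod_zm_z$, where

$$m_z=\int\Phi_\tau\,d\mu_\tau\ge C^{-k},\qquad\partial_\tau m_z=\int(\partial_\tau\Phi_\tau-\mathcal G\Phi_\tau)\,d\mu_\tau,$$

and $k$ is the number of observations in patch $z$.

By the last assertion of Lemma B.2, the total mass does not depend on $\tau$. Given the covariates, the scores $\partial_\tau m_z/m_z$ are independent and have mean zero. The Fisher information of the normalized path is thus

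$$\mathcal I(\tau)=\sum_zE(\partial_\tau m_z/m_z)^2 .$$

The covariates are a mixture of independent samples from densities bounded by $L$. For a symmetric function $H\ge0$ of $k$ local coordinates, the expectation of $H$ on the event that a given patch contains exactly $k$ observations is at most $(L\lambda)^k\int_{Q^k}H/k!$. There are at most $Ch^{-d}$ patches. Lemmas B.1 and B.2 now give

$$\Delta^2\mathcal I(\tau)\le\frac{C\Delta^2}n+C\Delta^2h^{-d}\sum_{k=2}^K(C\lambda)^k(M_k+1)^{k-1}2^{-dM_k}+Cc_2^2h^{2b-d}(C\lambda)^{K+1}.\tag{B.6}$$

If $s\le1$, the sum is empty, and the last term is at most $Cc_2^2n^2h^{2b+d}\le Cc_2^2$.

If $s>1$, the last term is at most $Cn(C\lambda)^K=o(1)$. For the sum, note that

$$2^{-dM_k}\le2^{-dM}2^{(k-2)\sqrt{\log n}/2},\qquad\lambda(M+1)2^{\sqrt{\log n}/2}\to0 .$$

The sum is therefore dominated by a geometric series, and is at most $C\lambda^2(M+1)2^{-dM}$. By the choice of $M$, the middle term of (B.6) is at most

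$$C\lambda(M+1)\,nh^{2b}2^{-(2a+d)M}\le C\lambda(M+1)=o(1).$$

The $L_1$ distance traveled by the normalized law during a stage is at most $\int_0^\Delta\mathcal I(\tau)^{1/2}d\tau\le Cc_2+o(1)$. This bound is uniform in the states of the other colors. Their mixture weights do not change during the stage, because the conditional total mass is constant. The bound thus also holds after integrating over those states.

Summing over the stages and taking $c_2$ small, we find that $\mathbb P_0$ and $\mathbb P_1$ are within $1/2$ in total variation. Le Cam's two-prior argument [19, Chapter 2] and (B.4) give $\mathcal R_n\ge c\Delta$.

For $s\le1$, $\Delta\asymp h^b\asymp n^{-2b/(2b+d)}$. For $s>1$,

$$\Delta\ge c\,C_1^{-K}\lambda^{b/d}\,n^{-\frac bd-\frac{a(1-2b/d)}{2a+d}}\ge n^{-\frac{a+b}{2a+d}}e^{-C\sqrt{\log n}} .$$

This proves the lower bounds in (ii) and (iii).

### B.5. The remaining lower bounds

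For (i), take Family I with every state equal to $\omega_0$. This one-parameter family has bounded Fisher information, and it lies in $\mathcal P$ for every $\gamma$. Comparing $\tau=0$ with $\tau=cn^{-1/2}$ and using (B.4) gives $\mathcal R_n\ge cn^{-1/2}$.

For (iv), take uniform covariates, a uniform $F$ and no censoring. The Kullback–Leibler divergence between the samples generated by $\eta$ and $\eta'$ is

$$nE_\eta\big[F(T)\{\theta\log(\theta/\theta')-\theta+\theta'\}(X)\big]\le Cn\|\eta-\eta'\|_2^2 .$$

Now let $h\asymp n^{-1/(2s+d)}$, and consider $\eta=c_1h^s\sum_z\pm\varphi(x^z)$, summed over the interior patches of one color. The Varshamov–Gilbert bound supplies $\exp(ch^{-d})$ such functions at mutual $L_2$ distance at least $cc_1h^s$. Their divergences are at most $Cc_1^2h^{-d}$. For small $c_1$, Fano's inequality [19, Chapter 2] gives the lower bound $cn^{-s/(2s+d)}$. This completes the proof of Theorem 2.1. □
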